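# Sharp Size Bounds for Robust Martingale Estimating Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many conditional moments a martingale estimating function for a diffusion needs in order to be both bounded and nearly efficient. The parameter is scalar and the sampling step is fixed. In fixed dimension $d$, under smoothness, tail and curvature conditions, the best bounded function built from $K$ moments exceeds Hampel's optimal variance by a term of exact order $K^{-3/d}$. For the logarithm of the speed of a reversible diffusion of any dimension, every such function has gross-error sensitivity at least $\pi/\log(4K+6)$, and the constant $\pi$ is sharp. For the common speed of $d$ independent copies of a scalar diffusion, approaching Hampel's optimum takes $\exp(\Theta(\sqrt d))$ moments, whereas $O(d)$ moments give nearly full efficiency without robustness. For the Ornstein–Uhlenbeck process we find the exact limiting trade-off among variance, sensitivity and $K$ as $d\to\infty$. It is Hampel's problem restricted to band-limited functions.

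**MSC:** 41A17, 41A46, 62F35, 62M05

**Keywords:** Approximate Rank, Bernstein Inequality, Diffusion Processes, Influence Function, Martingale Estimating Functions.

## 1 Introduction

This paper asks how large a martingale estimating function must be if it is to be robust as well as efficient. Discretely observed diffusions are commonly estimated from weighted sums of $K$ martingale differences $f_k(X_i)-E[f_k(X_i)\mid X_{i-1}]$; see Bibby and Sørensen (1995), Kessler and Sørensen (1999) and Bibby et al. (2010). Such a sum is exactly unbiased whatever its weights. Efficiency alone requires few terms: Jacobsen (2002) shows that $d(d+3)/2$ base functions suffice in dimension $d$ as the sampling step tends to zero.

Optimal bounded-influence estimation (Hampel et al., 1986) was extended to time series by Künsch (1984) and Mancini et al. (2005), and to scalar diffusions by La Vecchia and Trojani (2010). The last authors apply Huber weights to the score, or to a finite sum of the above type. The weighted function is in general no longer such a sum. Its unbiasedness must be restored by a state-dependent correction, which they approximate. Their Remark 8 discusses growing bases without giving rates, and they propose the class of Bibby et al. as a starting point for multivariate models. Later work includes Rieder (2012) on the Ornstein–Uhlenbeck process and the divergence methods of Barick (2026) and Nakagawa and Shimizu (2026). We know of no earlier bound on the size of a robust base.

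A natural improvement would be to impose the bound on the finite sum itself, so that no correction is needed. We determine how far this can go. In fixed dimension, and under regularity conditions, it costs an excess variance of order $K^{-3/d}$ with the best possible base. For the speed of the Jacobi diffusion, the first $K$ eigenfunctions give an exactly unbiased bounded function with excess variance $O(K^{-3})$.

In high dimension the improvement fails for every base of polynomial size. For the log-speed of a reversible diffusion, the sensitivity is at least $\pi/\log(4K+6)$, however much information an observation carries. With $d$ independent, identically distributed components, Hampel's estimator has sensitivity of order $d^{-1/2}$, so matching it takes $\exp(c\sqrt d)$ base functions. For the Ornstein–Uhlenbeck process we solve the problem exactly on this scale. These bounds concern the size of the base and are not bounds on running time. They do not restrict the Huber-weighted estimator, which lies outside the class.

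Several tools come from other fields. Reducing a trace-norm bound to approximation in one variable is the method of Razborov (2003). The order $\sqrt d$ is familiar from the quantum communication complexity of the gap-Hamming problem; see the discussion in Chakrabarti and Regev (2012). We pass from a factorization norm to low rank as in Lee and Shraibman (2009). The exponent $3/d$ also governs the squared linear widths of ridge functions with a kink (Siegel and Xu, 2024). Our contribution consists of the statistical bounds, the sharp constant and the exact limit problem.

Section 2 sets up the problem and Section 3 states the bounds. Section 4 treats two examples and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Infinitesimal Robustness with a Finite Base

### 2.1 Setting

We observe $X_i=X(i\Delta)$ for a fixed $\Delta>0$. As usual in Hampel's problem, all statements refer to one fixed parameter value.

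**Assumption 1** *(I.) $X$ is a stationary diffusion indexed by $\theta>0$. Its state space $\mathcal S$ is a product of $d$ open intervals, and its invariant law $\mu$ has a positive density. (II.) The one-step transition density $p_\theta(x,y)$ is positive and differentiable in quadratic mean in $L^2(\mu(dx)\,dy)$. The score $\ell$ for $\log\theta$ has information $I=E\ell^2\in(0,\infty)$.*

Write $S=\ell/\sqrt I$. Expectations and the norms $\|\cdot\|_2$, $\|\cdot\|_\infty$ refer to the law of $(X_0,X_1)$. A martingale estimating function (MEF) is a function $\psi(x,y)$ with $E[\psi\mid X_0]=0$.

**Definition 2** *$\mathcal G_K$ is the class of MEFs*
$$\psi(x,y)=\sum_{k=1}^K w_k(x)\{f_k(y)-E[f_k(X_1)\mid X_0=x]\}.\tag{2.1}$$
*The weights $w_k$ and the base functions $f_k$ are arbitrary measurable functions for which the conditional expectations are finite. Both may depend on $\theta$, $\Delta$ and $d$.*

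### 2.2 Hampel's Problem

Call an MEF *normalized* if $E[\psi S]=1$. The associated estimator of $\log\theta$ then has conditional influence function $\psi/\sqrt I$, gross-error sensitivity $\|\psi\|_\infty/\sqrt I$ and efficiency $1/E\psi^2$.

**Definition 3** *(I.) $V(b)$ is the infimum of $E\psi^2$ over normalized MEFs with $\|\psi\|_\infty\le b$, where $\inf\emptyset=\infty$. The number $b_\infty$ is the infimum of $\|\psi\|_\infty$ over normalized MEFs. (II.) $V_K(b)$ and $b_K$ are the same infima within $\mathcal G_K$. (III.) $K(b,\delta)$ is the least $K$ with $V_K(b)\le V(b)+\delta$.*

Let $H_b(u)=\max(-b,\min(u,b))$. For $b>b_\infty$, the value $V(b)$ is attained by
$$\psi_b=H_b(r),\qquad r(x,y)=A\,S(x,y)-a(x),\tag{2.2}$$
with a constant $A>0$ and a centering function $a$. Up to scaling, this is the function of La Vecchia and Trojani (2010) built on the exact score. Every normalized MEF bounded by $b$ satisfies
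$$E\psi^2-V(b)\ \ge\ \|\psi-\psi_b\|_2^2.\tag{2.3}$$
Both facts are standard, and Appendix A.1 recalls their proof.

## 3 Optimal Robust Estimating Functions with a Finite Base

### 3.1 Fixed Dimension

For $m\in\mathbb Z^d$ let $Q_m=\mathcal S\cap(m+[0,1)^d)$. Let $p_m(x)$ be the supremum of $p_\theta(x,\cdot)$ on $Q_m$. Let $L_m(x)$ be the supremum on $Q_m$ of the absolute first and second derivatives of $S(x,\cdot)$.

**Assumption 4** *(I.) $S(x,\cdot)$ is $C^2$, and $\mu(Q_m)+E[p_m(X_0)L_m(X_0)^2]\le Ce^{-c|m|}$ for some $c,C>0$. (II.) There is a point with $|r|=b$ near which $r$ is $C^\infty$, the density of $(X_0,X_1)$ is bounded away from zero, and*
$$\det\begin{pmatrix}0&\nabla_y r^{\top}\\ \nabla_x r&\nabla_x\nabla_y^{\top} r\end{pmatrix}\neq0 .$$

For $d=1$, the determinant condition says that the point where clipping starts is a true kink and moves with $x$.

**Proposition 5** *Let Assumption 1 hold and fix $b>b_\infty$. There are $c,C>0$ such that, for all large $K$:*

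*(I.) Under Assumption 4 (I.), $V_K(b)-V(b)\le CK^{-3/d}$.*

*(II.) Under Assumption 4 (II.), $V_K(b)-V(b)\ge cK^{-3/d}$.*

Both parts of Assumption 4 hold for the process (3.2) below, for every $d$ and every $b>b_\infty$. This is verified in Appendix A.2.

### 3.2 A Lower Bound in Every Dimension

We now consider the speed of the process. The invariant law carries no information about this parameter, so it must be estimated from transitions.

**Assumption 6** *The generator is $\theta\mathcal L$, where $\mathcal L$ does not depend on $\theta$ and is self-adjoint in $L^2(\mu)$.*

**Proposition 7** *Under Assumptions 1 and 6, every normalized $\psi\in\mathcal G_K$ satisfies*
$$\frac{\|\psi\|_\infty}{\sqrt I}\ \ge\ \frac{\pi}{\log(4K+6)}.\tag{3.1}$$

The right side does not involve the dimension, the step, the coefficients or the base. If $\psi$ has efficiency $\mathrm{eff}$ and self-standardized bound $b_0=\|\psi\|_\infty/\|\psi\|_2$, then (3.1) reads
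$$4K+6\ \ge\ \exp\big(\pi\sqrt{\mathrm{eff}\cdot I}\,/\,b_0\big).$$

Let $Z\sim N(0,1)$. For $b>\sqrt{\pi/2}$, let $v(b)$ be Huber's value, the minimum of $Eg(Z)^2$ subject to $|g|\le b$ and $E[Zg(Z)]=1$.

**Corollary 8** *Let $X$ consist of $d$ independent copies of a scalar diffusion that satisfies Assumptions 1 and 6 with information $I_1$. Fix $b>\sqrt{\pi/2}$ and $\delta>0$, and let $d\to\infty$. (I.) We have $V(b)\to v(b)$ and*
$$\frac{\pi\sqrt{I_1}}{b}\le\liminf\frac{\log K(b,\delta)}{\sqrt d}\le\limsup\frac{\log K(b,\delta)}{\sqrt d}<\infty .$$
*(II.) Without the bound $b$, efficiency $1-\delta$ is attained with $K=O(d)$.*

### 3.3 The Exact Trade-off

Consider the Ornstein–Uhlenbeck process in $\mathbb R^d$,
$$dX(t)=-\theta X(t)\,dt+\sqrt{2\theta}\,dW(t),\qquad \rho=e^{-\theta\Delta}.\tag{3.2}$$
Its standardized score is
$$S(x,y)=\frac{\rho(|x|^2+|y|^2)-(1+\rho^2)\langle x,y\rangle-d\rho(1-\rho^2)}{(1-\rho^2)\sqrt{d(1+\rho^2)}}.\tag{3.3}$$
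Thus $S\in\mathcal G_{d+1}$, with base $y_1,\dots,y_d,|y|^2$.

Let $\mathcal B_\tau$ be the class of bounded continuous real functions on $\mathbb R$ whose Fourier transform is supported in $[-\tau,\tau]$. By the Paley–Wiener–Schwartz theorem, these are the bounded real functions that extend to entire functions of exponential type at most $\tau$. Define
$$b_*(\tau)=\inf\{\sup|g|:\ g\in\mathcal B_\tau,\ E[Zg(Z)]=1\},$$
$$v(b,\tau)=\inf\{Eg(Z)^2:\ g\in\mathcal B_\tau,\ |g|\le b,\ E[Zg(Z)]=1\}.$$

**Proposition 9** *In model (3.2), fix $\rho$ and let $d\to\infty$ with*
$$\frac{2\log K_d}{\pi\sqrt{d(1+\rho^2)}}\to\tau\in(0,\infty).$$
*Then $b_{K_d}\to b_*(\tau)$, and $V_{K_d}(b)\to v(b,\tau)$ for every $b>b_*(\tau)$.*

The logarithm of the size of the base therefore acts as a bandwidth. The next result describes the limit problem for small and for large bandwidth.

**Proposition 10** *(I.) For $0<\tau\le0.6$ we have $b_*(\tau)=e^{\tau^2/2}/\tau$, attained by a multiple of $\sin(\tau z)$. (II.) Fix $b>\sqrt{\pi/2}$. There are $c,C>0$ such that, for large $\tau$, $b>b_*(\tau)$ and*
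$$c\tau^{-3}\le v(b,\tau)-v(b)\le C\tau^{-3}.$$

The extremal function in (I.) is the sine score of Andrews (1974), continued periodically instead of being cut off.

**Corollary 11** *In model (3.2): (I.) If $K_d$ is as in Proposition 9 with $\tau\le0.6$, then*
$$\frac{b_{K_d}}{\sqrt I}\,\log(4K_d+6)\ \to\ \pi\,e^{\tau^2/2}\,\frac{\sinh\theta\Delta}{\theta\Delta}.$$
*Hence the constant $\pi$ in (3.1) cannot be increased. (II.) For fixed $b>\sqrt{\pi/2}$ and small $\delta$, the lower and upper limits of $d^{-1/2}\log K(b,\delta)$ as $d\to\infty$ lie between two positive constant multiples of $\delta^{-1/3}$.*

## 4 Applications

### 4.1 The Jacobi Diffusion

La Vecchia and Trojani (2010) fit a Jacobi diffusion to exchange rates in a target zone. When only its speed is unknown, the rescaled model is
$$dX(t)=-\theta\nu X(t)\,dt+\sqrt{\theta(1-X(t)^2)}\,dW(t),\qquad \nu\ge1 .$$
Its orthonormal eigenfunctions $\phi_k$ are polynomials of degree $k$, with $\mathcal L\phi_k=-\lambda_k\phi_k$ and $\lambda_k=k\nu+k(k-1)/2$.

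**Proposition 12** *In this model, for $b>b_\infty$ and large $K$, there is a normalized function*
$$\psi(x,y)=\sum_{k=1}^K w_k(x)\{\phi_k(y)-e^{-\lambda_k\theta\Delta}\phi_k(x)\}$$
*with $|\psi|\le b$ and $E\psi^2\le V(b)+CK^{-3}$, where $C$ does not depend on $K$.*

The conditional moments are in closed form. Numerical error in the weights can affect the bound and the variance, but it cannot affect unbiasedness.

### 4.2 A Large Panel

Take (3.2) with $\theta\Delta=0.1$ and $d=1000$, so that $I\approx453$. Full efficiency is attained with 1001 base functions. Now require the self-standardized bound $b_0=3$ and efficiency $0.9$, the values in the simulation study of La Vecchia and Trojani (2010). Proposition 7 gives $\log(4K+6)>21.1$. Any base must therefore have more than $3\cdot10^8$ elements.

## 5 Conclusions

Under Assumption 4, the centering correction of the Huber-weighted estimator can be avoided in fixed dimension at a variance cost of exact order $K^{-3/d}$. For the common speed of many independent components, a finite base must grow like $\exp(\Theta(\sqrt d))$. In the Gaussian case the constant in the exponent is determined by a band-limited Hampel problem. We have not found the corresponding constants for non-Gaussian components, and Proposition 7 does not cover irreversible diffusions.

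## APPENDIX A: Proofs

### Appendix A.1. Preliminaries

*Proof of (2.2) and (2.3).* Let $\mathcal C$ be the set of MEFs bounded by $b$. For $A\ge0$, let $a(x)$ be the smallest root of $E[H_b(AS-a)\mid X_0=x]=0$. Markov's inequality gives $|a|\le b+3AE[|S|\mid X_0]$, so $r=AS-a\in L^2$. For every $\psi\in\mathcal C$ and every square integrable $a$,
$$\|\psi-r\|_2^2=E\psi^2-2AE[\psi S]+Er^2.\tag{A.1}$$
Hence $H_b(r)$ is the projection of $AS$ on $\mathcal C$. It is continuous in $A$, vanishes at $A=0$, and satisfies
$$E[H_b(r)S]\ge \sup_{\psi\in\mathcal C}E[\psi S]-\frac{b^2}{2A}=\frac b{b_\infty}-\frac{b^2}{2A}.$$
Some $A>0$ therefore normalizes it. Inequality (2.3) follows from (A.1) and the pointwise bound $(\psi-r)^2\ge(\psi-H_b(r))^2+(H_b(r)-r)^2$.

*Smoothing.* Fix an even Schwartz probability density $j$ whose Fourier transform is supported in $[-1,1]$. Let $J_\tau$ be convolution with $\tau j(\tau\,\cdot)$.

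**Lemma A.1** *Let $r$ be $C^2$ on the line or on the circle, with $|r'|\le L$ and $\int|r''|\le L$. Put $f=H_b(r)$. For $\tau\ge1$ we have $|J_\tau f|\le b$, and $(J_\tau f-r)^2-(f-r)^2$ is nonnegative with integral at most $CL^2\tau^{-3}$.*

*Proof.* Averaging preserves the bound. Nonnegativity holds because $f$ is the point of $[-b,b]$ nearest to $r$.

The functions $(\pm r-b)_+$ have first derivatives bounded by $L$ and distributional second derivatives at least $-|r''|$. So $f''$ is a measure of total variation at most $CL$, supported in $\{|r|\le b\}$.

The function $D(u)=\int(u-u')_+\,j(u')\,du'-u_+$ decreases rapidly and satisfies $D''=j-\delta_0$. Thus
$$e:=J_\tau f-f=\tau^{-1}D(\tau\,\cdot)*f'',$$
which gives $\int e^2\le CL^2\tau^{-3}$. For $u'\in\operatorname{supp}f''$ we have $|f(u)-r(u)|\le L|u-u'|$. Hence
$$\int|e||f-r|\le CL^2\tau^{-1}\int|uD(\tau u)|\,du\le CL^2\tau^{-3}.$$
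The function in the lemma equals $e^2+2e(f-r)$. □

*Regular functions.* Call $g$ *regular of type $\tau'$* if it is real and odd, $\sup|g|<b$, $E[Zg(Z)]=1$, and
$$g(z)=\int_{-\tau'}^{\tau'}e^{i\omega z}\hat g(\omega)\,d\omega\qquad\text{with }\hat g\in L^1 .$$
If $b>b_*(\tau)$, regular functions of types $\tau'<\tau$ approach the value $v(b,\tau)$. To see this, take the odd part of a competitor. Mix in a small multiple of an odd competitor with supremum below $b$. Then replace the result $g$ by $g((1-\epsilon)z)\,k(\epsilon\tau z/2)$, where $k\in\mathcal B_1$ is an even Schwartz function with $|k|\le k(0)=1$. This converges boundedly to $g$ as $\epsilon\to0$, so it can be renormalized. Applying $J_\tau$ first shows in the same way that regular functions of finite type approach $v(b)$.

*Compression.* For a complex kernel $M$ on a finite set, let $\gamma_2(M)$ be the infimum of $\max_x\|u_x\|\max_y\|u'_y\|$ over Hilbert space factorizations $M(x,y)=\langle u_x,u'_y\rangle$. This is a norm. Tensor products show that it is submultiplicative under pointwise multiplication.

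We use the lemma of Johnson and Lindenstrauss (1984) in the following form. Given $n$ vectors in a real Hilbert space and $0<\epsilon<1$, some linear map into $\mathbb R^K$ with $K\le C\epsilon^{-2}\log(2n)$ changes each of their inner products $\langle u,u'\rangle$ by at most $\epsilon\|u\|\|u'\|$.

**Lemma A.2** *In the setting of Corollary 8, let $g$ be regular of type $\tau'$ and let $\delta>0$. There are $\eta,C>0$ such that the following holds for large $d$. Suppose that a real kernel $\tilde S$ is constant on products of cells of a partition of $\mathcal S$ into $N$ cells, and that*
$$\|g(\tilde S)-g(S)\|_2\le\eta,\qquad \gamma_2(e^{i\omega\tilde S})\le\Gamma\quad(|\omega|\le\tau').$$
*Then $V_K(b)\le Eg(Z)^2+\delta$ for some $K\le C\Gamma^2\log(2N)$.*

*Proof.* We have $\gamma_2(g(\tilde S))\le\Gamma\int|\hat g|$, and taking real parts gives a real factorization. The Johnson–Lindenstrauss lemma then yields $M=\sum_{k\le K}w_k(x)f_k(y)$ with $|M-g(\tilde S)|\le\eta$ and $K$ as stated.

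Let $S'$ be a copy of $S$ that is conditionally independent of it given $X_0$. The pair $(S,S')$ is a normalized sum of i.i.d. vectors with identity covariance. By the central limit theorem,
$$E\big(E[g(S)\mid X_0]\big)^2=E[g(S)g(S')]\to(Eg(Z))^2=0 .$$
So $m=E[M\mid X_0]$ has $\|m\|_2\le3\eta$ for large $d$, and $P(|m|>\sqrt\eta)\le9\eta$.

The function $\psi=(M-m)\mathbf 1\{|m|\le\sqrt\eta\}$ belongs to $\mathcal G_K$. It satisfies
$$|\psi|\le\sup|g|+\eta+\sqrt\eta,\qquad \|\psi-g(S)\|_2=O(\sqrt\eta).$$
Also $E[Sg(S)]\to1$ and $Eg(S)^2\to Eg(Z)^2$. For small $\eta$ and large $d$, the function $\psi/E[\psi S]$ has the required bound and variance. □

### Appendix A.2. Proof of Proposition 5

*(I.) The base.* For $|m|\le C_0\log K$, divide each side of $Q_m$ into $N_m=\lfloor c_0K^{1/d}(1+|m|)^{-2}\rfloor$ equal parts. The rest of $\mathcal S$ forms one tail cell, which has probability at most $K^{-6}$ if $C_0$ is large. As a base, take the indicator of the tail cell and, for every other cell $U$, the functions $\mathbf 1_U$ and $y_i\mathbf 1_U$. For small $c_0$ there are at most $K$ of them.

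*The approximation.* Fix $x$ and $m$, and write $h=1/N_m$ and $L=AL_m(x)$. Call a cell of $Q_m$ *bad* if $\big||r|-b\big|\le C_1Lh$ throughout it. Choose $C_1$ large, depending only on $d$. Every other cell is then either entirely clipped, or unclipped with a margin of at least $C_1Lh/2$.

On cells of the last kind, let $\tilde\psi$ be a first-order Taylor polynomial of $r$, shifted to have the same mean as $r$ under $p_\theta(x,\cdot)$ on the cell. On all remaining cells, including the tail cell, let $\tilde\psi$ be the conditional mean of $\psi_b$ on the cell. Then $|\tilde\psi|\le b$. The error $e=\tilde\psi-\psi_b$ has conditional mean zero on every cell, so $\tilde\psi\in\mathcal G_K$.

*The error.* On a cell that is not bad, $|e|\le CLh^2$ and $\operatorname{osc}r\le CLh$. On a bad cell $U$,
$$\sup_Ue^2\le(\operatorname{osc}_Ur)^2\le Ch^2\big(|\nabla_yr(x,y)|^2+L^2h^2\big)\quad\text{for every }y\in U.$$
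Integration by parts gives, for $\eta>0$,
$$\int_{Q_m}|\nabla_yr|^2\,\mathbf 1\{|r\mp b|\le\eta\}\,dy=\int_{Q_m}\nabla_yr\cdot\nabla_yH_\eta(r\mp b)\,dy\le CL\eta .$$
With $\eta=C_1Lh$, this shows that $\sum_{U\text{ bad}}|U|(\operatorname{osc}_Ur)^2\le CL^2h^3$.

Since $e$ is centered on each cell, $Q_m$ contributes at most $Cp_m(x)L^2h^3$ in absolute value to the conditional expectation of each of $er$, $e\psi_b$ and $e^2$. Integrate over $x$ and sum over $m$, using Assumption 4 (I.). The tail cell contributes $O(K^{-3})$ by the Cauchy–Schwarz inequality. As $E[er]=AE[eS]$, we obtain
$$E[\tilde\psi S]=1+O(K^{-3/d}),\qquad E\tilde\psi^2=V(b)+O(K^{-3/d}).$$

After normalization, $\tilde\psi$ is bounded by $b+O(K^{-3/d})$. The same construction for a fixed $b'\in(b_\infty,b)$ gives a normalized function on the same base that is bounded by $(b+b')/2$. A convex combination with weight $O(K^{-3/d})$ on this second function restores the bound $b$ and proves (I.).

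*(II.)* We treat a point with $r=b$, the other sign being symmetric. Choose a smooth cutoff $\beta=\beta_1(x)\beta_2(y)\ge0$ that equals one near the point. Take its support so small that $r>-b$ and the conditions of Assumption 4 (II.) hold on it. With $\nabla_y^2$ the Laplacian,
$$\nabla_y^2(\beta\psi_b)=-R+B,\qquad R=\beta\,|\nabla_yr|^2\,\delta(r-b),$$
where $B$ is bounded and compactly supported.

We use the following theorem (Stein, 1993, Chapter XI, Section 3). If the determinant in Assumption 4 (II.) does not vanish, a kernel $\delta(r-b)$ multiplied by a smooth compactly supported function maps $L^2(\mathbb R^d)$ boundedly into the Sobolev space $H^{(d-1)/2}$. The hypothesis is symmetric in $x$ and $y$. For $d=1$ the statement is a change of variables.

Let $\chi$ be radial, with $\hat\chi\ge0$ smooth, nonzero and compactly supported in $\{1<|\xi|<2\}$. Let $P_h$ be convolution in $y$ with $h^{-d}\chi(\cdot/h)$. The theorem gives
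$$\|P_hR\|_{\rm op}^2\le Ch^{d-1}.$$

Near the chosen point, $R(x,\cdot)$ is a smooth positive density on a hypersurface. At normal distance $sh$ from it, $hP_hR$ converges locally uniformly to this density times $\int_{\mathbb R^{d-1}}\chi(s,z)\,dz$. That integral is positive for small $|s|$, because $\hat\chi\ge0$. So $P_hR\ge c/h$ on a set of measure at least $ch$, and $\|P_hR\|_{\rm HS}^2\ge c/h$.

Let $\psi\in\mathcal G_K$ be normalized and bounded by $b$. The kernel $M=-P_h\nabla_y^2(\beta\psi)$ has rank at most $K+1$. By the singular value decomposition,
$$\|P_hR-M\|_{\rm HS}^2\ge \frac ch-C(K+1)h^{d-1}\ge \frac c{2h}$$
for $h=c_1K^{-1/d}$ with $c_1$ small. The operators $h^2P_h\nabla_y^2$ are uniformly bounded on $L^2$, and $\|P_hB\|_{\rm HS}\le C$. Therefore
$$\|\psi-\psi_b\|_2\ge c\,\|\beta(\psi-\psi_b)\|_{\rm HS}\ge ch^2(h^{-1/2}-C).$$
Now (2.3) gives (II.).

*Assumption 4 for model (3.2).* Part (I.) follows from (3.3) and Gaussian tails.

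For part (II.), write $r=c_2|z|^2-\tilde a(x)$, where $z=y-\kappa x$, $\kappa=(1+\rho^2)/(2\rho)$ and $c_2>0$. The centering equation is
$$\int_{-b}^bP\big(c_2|X_1-\kappa x|^2>\tilde a+u\mid X_0=x\big)\,du=b .$$
Since $\kappa\ne\rho$, it forces $\tilde a(x)>b$ for large $|x|$. In that range the left side is smooth in $(x,\tilde a)$, with a negative derivative in $\tilde a$. So $\tilde a$ is smooth there.

The mixed Hessian of $r$ is a nonzero multiple of the identity. The determinant is thus a nonzero multiple of
$$\nabla_xr\cdot\nabla_yr=-4c_2^2\kappa|z|^2-2c_2\,z\cdot\nabla\tilde a .$$
On the sphere $r=b$, this is nonzero at one at least of any two opposite points $\pm z$. □

### Appendix A.3. Proof of Proposition 7

We may assume that $\psi$ is bounded. As a kernel on $L^2(\mu)$ it has rank at most $K+1$. Its singular value decomposition $\psi=\sum_j\sigma_j\alpha_j(x)\alpha'_j(y)$ therefore satisfies
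$$\sum_j\sigma_j\le\sqrt{K+1}\,\|\psi\|_{L^2(\mu\otimes\mu)}\le\sqrt{K+1}\,\|\psi\|_\infty.\tag{A.2}$$

Put $F(t)=\sum_j\sigma_j\int\alpha_j\,e^{t\mathcal L}\alpha'_j\,d\mu$. By the spectral theorem, $F$ is holomorphic in $\operatorname{Re}t>0$ and bounded there by $\sum_j\sigma_j$. For real $t>0$, $F(t)$ is the mean of $\psi$ at speed $t/\Delta$, so $|F(t)|\le\|\psi\|_\infty$.

Hence $f(s)=F(\theta\Delta e^s)/\|\psi\|_\infty$ is holomorphic and bounded by $\sqrt{K+1}$ in the strip $|\operatorname{Im}s|<\pi/2$, and it maps $\mathbb R$ into $[-1,1]$. Moreover,
$$f(0)=0,\qquad f'(0)=\frac{E[\psi\ell]}{\|\psi\|_\infty}=\frac{\sqrt I}{\|\psi\|_\infty}.$$

We now use the classical potential-theoretic proof of Bernstein's inequality. Let $G(w)=|\operatorname{Im}\arcsin w|$ be the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity. It is continuous and subharmonic on $\mathbb C$ and vanishes on $[-1,1]$. Its level sets are ellipses with minor semi-axis $\sinh G$, so $G(w)\le\operatorname{arsinh}|w|$.

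The Phragmén–Lindelöf principle in the strip $0<\operatorname{Im}s<\pi/2$ gives
$$G(f(iu))\le\frac{2u}{\pi}\operatorname{arsinh}\sqrt{K+1},\qquad0<u<\pi/2 .$$
Divide by $u$ and let $u\downarrow0$. Then
$$f'(0)\le\frac2\pi\operatorname{arsinh}\sqrt{K+1}\le\frac{\log(4K+6)}{\pi}.\qquad\square$$

### Appendix A.4. Proof of Corollary 8

The lower bound on $K(b,\delta)$ is (3.1) with $I=dI_1$.

Let $A$ be the constant in Huber's solution $H_b(Az)$. Every normalized MEF bounded by $b$ satisfies
$$E\psi^2=E(\psi-AS)^2+2A-A^2\ge E(A|S|-b)_+^2+2A-A^2 .$$
The right side tends to $v(b)$, because $S\to Z$ in law and $ES^2=1$. So $\liminf V(b)\ge v(b)$.

Choose a regular $g$ with $Eg(Z)^2\le v(b)+\delta/4$. Approximate the standardized scalar score in $L^2$ by a step function
$$\tilde S_1(x,y)=\sum_{k,l\le n}c_{kl}\mathbf 1_{U_k}(x)\mathbf 1_{U_l}(y)$$
with mean zero, where $U_1,\dots,U_n$ is a partition. Put $\tilde S=d^{-1/2}\sum_{i\le d}\tilde S_1(x_i,y_i)$.

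The norm $\|\tilde S-S\|_2$ does not depend on $d$ and can be made arbitrarily small, and $g$ is Lipschitz. The exponential series gives
$$\gamma_2(e^{i\omega\tilde S})\le\exp\Big(|\omega|\sqrt d\sum|c_{kl}|\Big).$$
Lemma A.2 with $N=n^d$ yields $V_K(b)\le v(b)+\delta/2$ for some $K\le e^{C\sqrt d}$. Since $\delta$ is arbitrary, (I.) follows.

For (II.), use $\tilde S-E[\tilde S\mid X_0]\in\mathcal G_{nd}$, which is at least as close to $S$ in $L^2$ as $\tilde S$ is. □

### Appendix A.5. Proof of Proposition 9

Put
$$s(\zeta)=\log\frac{1-\zeta}{1+\zeta},\qquad\epsilon_d=\frac2{\sqrt{d(1+\rho^2)}} .$$
The map $s$ takes the unit disc conformally onto the strip $|\operatorname{Im}s|<\pi/2$, and takes $(-1,1)$ onto $\mathbb R$. The information for the parameter $s(\rho)$ is $\epsilon_d^{-2}$, and its standardized score is $S$. By hypothesis, $\tau_d:=\epsilon_d\log(K_d+1)/\pi\to\tau$.

*Lower bound.* Let $\psi_d\in\mathcal G_{K_d}$ be normalized and bounded by $b$, along any subsequence. Let $F_d(\zeta)$ be its mean at two standard Gaussian vectors with coordinatewise correlation $\zeta\in(-1,1)$.

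Let $\Pi_k$ be the projection on the Hermite polynomials of degree $k$. Mehler's formula and the singular value decomposition give
$$F_d(\zeta)=\sum_j\sigma_j\sum_{k\ge0}\zeta^k\langle\Pi_k\alpha_j,\Pi_k\alpha'_j\rangle .$$
By (A.2), $F_d$ is holomorphic and bounded by $b\sqrt{K_d+1}$ in the disc. On $(-1,1)$ it is bounded by $b$.

Define $\Phi_d(h)=F_d\big(s^{-1}(s(\rho)+\epsilon_dh)\big)$. The three-lines theorem gives
$$|\Phi_d(h)|\le b\,e^{\tau_d|\operatorname{Im}h|},\qquad|\operatorname{Im}h|<\pi/(2\epsilon_d).$$
By Montel's theorem, a subsequence converges to some $\Phi\in\mathcal B_\tau$.

Along a further subsequence, $(\psi_d,S)$ converges in law to some $(\xi,Z)$ with $|\xi|\le b$. Put $g(z)=E[\xi\mid Z=z]$. The $d$ coordinate pairs are i.i.d. from a smooth model. Local asymptotic normality and Le Cam's third lemma (van der Vaart, 1998, Theorems 7.2 and 6.6) give, for real $h$,
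$$\Phi(h)=E[\xi\,e^{hZ-h^2/2}]=Eg(Z+h).$$

The Gaussian Fourier transform has no zeros, so the spectrum of $g$ also lies in $[-\tau,\tau]$. Thus $g$ has a version in $\mathcal B_\tau$ with $|g|\le b$. Uniform integrability gives $E[Zg(Z)]=1$, and Jensen's inequality gives $Eg(Z)^2\le\lim E\psi_d^2$. Therefore
$$\liminf b_{K_d}\ge b_*(\tau),\qquad\liminf V_{K_d}(b)\ge v(b,\tau).$$

*Upper bound.* Let $b>b_*(\tau)$, and let $g$ be regular of type $\tau'<\tau$. Partition $[-d,d]^d$ into cubes of side $1/d$, and let $\bar x\neq0$ be the center of the cube containing $x$. The complement is one more cell, with any nonzero representative $\bar x$. The number of cells satisfies $\log N=O(d\log d)$. Define
$$\hat\rho=\frac{\langle\bar x,\bar y\rangle}{|\bar x||\bar y|},\qquad u(x)=\frac{\rho\,(|\bar x|^2-d)}{2\sqrt{d(1+\rho^2)}},$$
$$\tilde S=\frac{s\big((1-1/d)\hat\rho\big)-s(\rho)}{\epsilon_d}+u(x)+u(y).$$

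Under the model,
$$\hat\rho-\rho=\frac{\langle x,y\rangle}d-\frac\rho2\cdot\frac{|x|^2+|y|^2}d+O_P(1/d).$$
Since $s'(\rho)=-2/(1-\rho^2)$, comparison with (3.3) gives $\tilde S-S\to0$ in probability. Hence $\|g(\tilde S)-g(S)\|_2\to0$.

The function $\exp(i\omega s(\zeta)/\epsilon_d)=\sum_kc_k\zeta^k$ is bounded in the disc by $e^{\pi|\omega|/(2\epsilon_d)}$. By Cauchy's estimate, so is every $|c_k|$. Now $\gamma_2(\hat\rho^{\,k})\le1$, and unimodular factors depending on one variable do not change $\gamma_2$. Thus, for $|\omega|\le\tau'$,
$$\gamma_2(e^{i\omega\tilde S})\le\sum_k|c_k|(1-1/d)^k\le d\,e^{\pi\tau'/(2\epsilon_d)} .$$

Lemma A.2 gives $V_K(b)\le Eg(Z)^2+\delta$ with
$$K\le Cd^3(\log d)\,e^{\pi\tau'/\epsilon_d}.$$
This is less than $K_d$ for large $d$, because $\tau'<\tau$. Optimizing over $g$ and $\delta$ gives $\limsup V_{K_d}(b)\le v(b,\tau)$. As $b>b_*(\tau)$ was arbitrary, also $\limsup b_{K_d}\le b_*(\tau)$. □

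### Appendix A.6. Proofs of Proposition 10 and Corollary 11

*Proposition 10 (I.).* We use an interpolation formula of Riesz type; see Boas (1954, Chapter 11). Put $m(\omega)=\omega e^{-\omega^2/2}$, so that $E[Ze^{i\omega Z}]=i\,m(\omega)$. With $z_k=(k+\frac12)\pi/\tau$, expand
$$m(\omega)=\sum_{k\ge0}(-1)^kc_k\sin(z_k\omega),\qquad|\omega|\le\tau .$$
Two integrations by parts give
$$c_k=\frac2{\tau z_k^2}\Big[m'(\tau)-(-1)^k\int_0^\tau m''(\omega)\sin(z_k\omega)\,d\omega\Big].$$

For $\tau\le0.6$ we have $\int_0^\tau|m''|=1-m'(\tau)$ and $m'(\tau)>\frac12$. So $c_k\ge0$, and setting $\omega=\tau$ gives $\sum c_k=m(\tau)$. Every regular $g$ of type at most $\tau$ then satisfies
$$1=E[Zg(Z)]=\sum_k(-1)^kc_k\,g(z_k)\le m(\tau)\sup|g| .$$
Such functions exist for every $b>b_*(\tau)$, so $b_*(\tau)\ge1/m(\tau)$. The function $\sin(\tau z)/m(\tau)$ attains this value.

*Proposition 10 (II.), upper bound.* Let $g_A=J_\tau[H_b(A\,\cdot)]\in\mathcal B_\tau$. By Lemma A.1, every $g$ with $|g|\le b$ satisfies
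$$Eg_A^2-2AE[Zg_A]\le Eg^2-2AE[Zg]+CA^2\tau^{-3}.\tag{A.3}$$
Take $g=b\operatorname{sign}(z)$, for which $E[Zg]>1$. It follows that $E[Zg_{A_0}]>1$ for a fixed large $A_0$ and all large $\tau$.

By continuity, $E[Zg_A]=1$ for some $A\in(0,A_0)$. Taking Huber's solution as $g$ in (A.3) now gives $v(b,\tau)\le v(b)+C\tau^{-3}$. The same argument for a slightly smaller $b$ shows that $b>b_*(\tau)$.

*Proposition 10 (II.), lower bound.* Let $g^*=H_b(A^*\,\cdot)$ be Huber's solution, with kinks at $\pm k$. Take $\chi$ as in Appendix A.2 with $d=1$, and put $q(z)=\chi''(\tau(z-k))$. For $g\in\mathcal B_\tau$ the spectra of $g$ and $q$ are disjoint, so $\int gq=0$. On the other hand,
$$\int g^*q=A^*\tau^{-2}\{\chi(2k\tau)-\chi(0)\},\qquad\chi(0)>0.$$
If $|g|\le b$, splitting the integral at $|z-k|=1$ gives, for large $\tau$,
$$c\tau^{-2}\le\Big|\int(g-g^*)q\Big|\le C\tau^{-1/2}\big(E[(g-g^*)(Z)^2]\big)^{1/2}+C\tau^{-3}.$$
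Inequality (2.3), whose proof applies equally to the Gaussian problem, completes the argument.

*Corollary 11.* We have $\sqrt I=\theta\Delta/(\epsilon_d\sinh\theta\Delta)$ and $\log K_d\sim\pi\tau/\epsilon_d$. The limit in (I.) then follows from Propositions 9 and 10 (I.). It tends to $\pi$ as $\tau$ and $\Delta$ tend to zero.

For (II.), apply Propositions 9 and 10 (II.) with $\tau$ equal to a small and to a large multiple of $\delta^{-1/3}$, and use $V(b)\to v(b)$. □

### Appendix A.7. Proof of Proposition 12

With respect to $\mu$, the transition density is $\sum_ke^{-\lambda_kt}\phi_k(x)\phi_k(y)$, where $t=\theta\Delta$. The $\phi_k$ and their derivatives grow polynomially in $k$, so the sum is smooth on $(0,\infty)\times[-1,1]^2$. It is strictly positive there by the two-sided bounds of Nowak and Sjögren (2013). The density of $\mu$ is proportional to $(1-y^2)^{\nu-1}$. Thus $p_\theta$ is bounded and $S$ is smooth on the closed square.

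Write $y=\cos u$ and let $J_K$ act in $u$. Define
$$\psi^A(x,\cdot)=J_K\big[H_b\big(AS(x,\cdot)-a(x)\big)\big],$$
where $a(x)$ is the smallest value that makes the conditional mean zero. It exists by continuity, and $|a|\le A\|S\|_\infty$.

The function $\psi^A(x,\cdot)$ is an even trigonometric polynomial in $u$ of degree at most $K$, hence a polynomial in $y$ of degree at most $K$. Being conditionally centered, it has the stated form, and it is bounded by $b$.

The smoothed function is pointwise monotone in $a$, so all roots $a$ give the same $\psi^A$. A subsequence argument then shows that $\psi^A$ is continuous in $A$.

By Lemma A.1 and (A.1), every $\psi\in\mathcal C$ satisfies
$$E(\psi^A)^2-2AE[\psi^AS]\le E\psi^2-2AE[\psi S]+CA^2K^{-3}.$$
Since $b>b_\infty$, some $\psi\in\mathcal C$ has $E[\psi S]>1$. Arguing as after (A.3), we find an $A$, bounded uniformly in large $K$, with $E[\psi^AS]=1$. The choice $\psi=\psi_b$ gives the variance bound. □
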